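\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}

\title{Stable Affine Gossip:\\ Exact Averaging by Scheduled Three-Sensor Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narayanan accelerated averaging in sensor networks by means of
non-convex affine combinations, which make the system unstable. We ask
how much acceleration is possible without instability. Call an affine
update \emph{stable} if it can never increase the Euclidean norm. A
stable update of two sensors is convex, but one of three sensors need
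not be. We study the number of stable updates of at most three
connected sensors needed to compute the exact average, when each
sensor holds one real number and the schedule is computed in advance
from the graph. We determine this number up to a constant factor on
every tree, and up to a factor $O(\sqrt{\log n})$ on every connected
graph. To that accuracy it is $\sqrt{nH}$, where $H$ is the least mean
hitting time of a reversible random walk on the graph. On a Geometric
Random Graph of radius $c\sqrt{\log n/n}$, with $c$ a large constant,
$O(n\sqrt{\log n})$ one-hop transmissions suffice with high
probability, whereas stable convex updates need
$\Omega(n^{3/2}/\sqrt{\log n})$. From radius $(\log n)/\sqrt n$
upwards the cost is $\Theta(n)$.
\end{abstract}

\section{Introduction}

In gossip averaging, small groups of sensors repeatedly replace their
values by combinations of them, until every sensor holds the mean of
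the initial data. Ordinary gossip has two safety properties. Every
update preserves the sum, and no update increases the variance. So
updates may be skipped, repeated or reordered without losing the
answer, and an error made at one time is never amplified later.

Narayanan \cite{Nar} gave up the second property. Using affine
combinations with coefficients of order $\sqrt n$, he averaged on a
Geometric Random Graph with $n^{1+o(1)}$ transmissions. One exchange
in his protocol can multiply the error by a power of $n$, and a
hierarchy of controls keeps this in check. For two sensors, leaving
convexity and losing stability are the same thing. For three sensors
they are not. This raises the question of which of the two is
responsible for the speed. \emph{How fast can affine gossip be if no
update may increase the variance?}

\subsection{Related Work}

On a Geometric Random Graph near the connectivity radius, pairwise
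gossip between neighbors takes $\tilde O(n^2)$ transmissions
\cite{Boyd}. Routing to distant partners \cite{DSW}, or lifting to
several values per sensor \cite{LZD}, gives $\tilde O(n^{3/2})$. Two
later protocols improve on \cite{Nar}. Path averaging \cite{BDTV}
reaches accuracy $\epsilon$ on the torus with
$O(n\log\frac1\epsilon)$ transmissions. Each of its updates involves
about $\sqrt{n/\log n}$ sensors, whose running sum is kept in a
packet. Multiscale gossip \cite{TR} takes
$O(n\log\log n\log\frac1\epsilon)$ transmissions. It reweights the
values of representatives and finally overwrites all other values.
Aggregation on a spanning tree takes $O(n)$ transmissions. None of
these three is composed of bounded-size updates that each have both
safety properties.

Exact averaging by a fixed schedule was studied by Shi et al.\
\cite{Shi}. With symmetric pairwise averages it is possible only when
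$n$ is a power of two, and then takes $\Theta(n\log n)$ updates on the
complete graph. Limiting the conditioning of a linear algorithm is a
known route to lower bounds for the Fourier transform \cite{Ail}. We
know of no earlier bounds on the cost of averaging by stable
non-convex updates of bounded size.

Several of our tools are borrowed. The outer loop of our protocol is
Grover's iteration \cite{Gro}, in the oblivious form of Berry et al.\
\cite{Ber}, here applied to real numbers held by sensors. Square roots
of hitting times, and a threshold at dimension two, are familiar from
quantum search \cite{Sze,AA}. The resistance optimization in our lower
bound is that of Ghosh, Boyd and Saberi \cite{GBS}. We build trees by
random sampling, as in buy-at-bulk network design \cite{GKR}.

\subsection{Our Contribution}

Let $G$ be a connected graph on $n\ge2$ sensors. Let $\cost(G)$ be the
least number of stable updates, each on at most three connected
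sensors, in a fixed schedule that computes the exact average of every
input. Section~2 gives the precise definitions.

We compare $\cost(G)$ with two quantities. For an edge $e$ of a
spanning tree $T$, let $s_e$ be the size of the smaller component of
$T-e$. For conductances $w_e\ge0$ on the edges of $G$, let $R_w(u,v)$
be the effective resistance, and let
$K(w)=\frac1n\sum_{u<v}R_w(u,v)$. Put
\[
\tau(G)=\min_T\sum_{e\in T}\sqrt{s_e},\qquad
\sigma(G)=\min_{\sum_e w_e=1}\sqrt{K(w)}.
\]
By the commute time identity, $\sigma(G)^2=nH/2$. Here $H$ is the
hitting time between two independent uniform vertices, minimized over
reversible walks on $G$.

\begin{theorem}\label{t:main}
There are absolute constants $C,C'$ such that every connected graph
$G$ on $n\ge2$ vertices satisfies
\[
\tfrac14\,\sigma(G)\ \le\ \cost(G)\ \le\ C\,\tau(G)\ \le\
C'\sqrt{\log n}\ \sigma(G).
\]
If $G$ is a tree, then $\cost(G)=\Theta\big(\sum_e\sqrt{s_e}\big)$.
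\end{theorem}

Up to a constant, the lower bound also holds for random schedules that
only halve the expected error (Lemma~\ref{l:lower}). On trees,
therefore, the exact average costs no more than a rough one.

\begin{corollary}\label{c:rgg}
There is a constant $c_0$ such that for
$c_0\sqrt{\log n/n}\le r\le1$, with high probability,
\[
\cost(G(n,r))=O\Big(n+\frac{\sqrt n}{r}\log\frac2r\Big).
\]
This is always $O(n\sqrt{\log n})$, and the cost is $\Theta(n)$ when
$r\ge(\log n)/\sqrt n$.
\end{corollary}

\begin{corollary}\label{c:grid}
The cost is $\Theta(n)$ on the complete graph and $\Theta(n^{3/2})$ on
the path. On a grid whose side is a power of two, it is $\Theta(n)$ in
each fixed dimension $d\ge3$, and it lies between
$\Omega(n\sqrt{\log n})$ and $O(n\log n)$ in dimension two.
\end{corollary}

If the stable updates must also be convex, exact averaging takes
$\Omega(n\log n)$ of them on every graph, and $\Omega(n/r)$ on
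$G(n,r)$ with high probability (Lemma~\ref{l:convex}). Non-convexity
breaks both barriers with no loss of stability.

Our protocol is not decentralized. Its schedule depends on the whole
graph, though not on the data, and we do not count the cost of
computing and distributing it.

\section{Preliminaries}

Sensor $v$ holds one real number $x_v$, and arithmetic is exact. Norms
are Euclidean, $\one$ is the all-ones vector, and $P_X$ is the
orthogonal projection onto a subspace $X$. The graph $G(n,r)$ has $n$
independent uniform points of the unit square as vertices, with an
edge between points at distance at most $r$. High probability (w.h.p.)
means probability $1-n^{-\Omega(1)}$.

\begin{defn}
An \emph{update} multiplies the values on a connected set of at most
three sensors by a matrix $A$ whose rows and columns each sum to $1$.
It is \emph{stable} if $\|A\|\le1$, and \emph{convex} if $A$ has no
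negative entry.
\end{defn}

The condition on columns is automatic for a stable affine map: if
$A\one=\one$ and $\|A\|\le1$, then
$\|A^T\one-\one\|^2=\|A^T\one\|^2-\|\one\|^2\le0$. Convex updates are
doubly stochastic, hence stable. An update of two sensors has the form
$\left(\begin{smallmatrix}1-\alpha&\alpha\\
\alpha&1-\alpha\end{smallmatrix}\right)$, so it is stable only if it
is convex. For three sensors, every rotation about the axis $\one$ is
stable. All coefficients of a stable update lie in $[-\frac13,1]$. An
update takes at most four one-hop transmissions, since the two outer
sensors can report to the middle one and receive their new values.

\subsection{Problem Statement}

A \emph{schedule} is a finite sequence of updates chosen independently
of the values. It \emph{averages exactly} if the product of its
updates is $\frac1n\one\one^T$. We seek $\cost(G)$, the least length
of such a schedule in which all updates are stable. Every sensor must
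take part, so $\cost(G)\ge n/3$.

\section{Overview of Algorithm}

For an input of norm $1$, a set of $s$ sensors can hold a surplus of
$\sqrt s$, which has to be moved out. In \cite{Nar} the surplus of a
square passes through one sensor in amplified exchanges. Under
stability no sensor ever holds more than $1$, so about $\sqrt s$ trips
are needed. Our task is to make only that many trips at every scale,
while using a typical sensor a bounded number of times.

We store a number $t$ on a pair of sensors in one of two ways:
\[
\text{\emph{neutral}: }(t/2,\,-t/2),\qquad\qquad
\text{\emph{charged}: }(t/2,\,t/2).
\]
Both have the same norm, but only the second contributes to the sum.
Conservation of the sum thus places no restriction on orthogonal
computations with neutral numbers.

The core of the protocol takes neutral numbers $m_i$ with
$\sum_i m_i=0$ and charges them all. It sends charged packets down a
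four-ary hierarchy, and each packet returns neutral, so that its norm
can be used again. A block that receives one packet serves only two of
its four children. The number of visits therefore halves when the size
of the block is divided by four, which is the square-root law we need.

Charging produces a subspace along which we can reflect cheaply, and
which makes one fixed angle with all the directions that remain to be
averaged. Ten rounds of two reflections then turn every such direction
into one that local averaging removes.

\section{Description of the Algorithm}

\subsection{Notation}

For $n<88$, Lemma~\ref{l:sim} gives $\cost(G)=O(1)$, so let $n\ge88$.
Let $N=4^h$ be the largest power of four with $22N\le n$. List the
sensors in an order to be chosen in Section~\ref{s:count}. Cut the
list into $N$ consecutive \emph{stations} of nearly equal sizes $k_i$,
so that $22\le k_i\le88$.

The stations are the \emph{blocks} of Level $0$. For $1\le j\le h$,
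the blocks of Level $j-1$ are grouped in consecutive fours, and each
four are the \emph{children} of a block of Level $j$. The
\emph{office} of a block of Level $0$ is the station itself. The
office of a higher block is the first station of its second child. A
station is the office of at most one higher block, since the number of
stations before it determines that block's Level.

A \emph{register} is a pair of sensors. It is \emph{empty} if both
hold $0$. Each block owns the following registers in its office.
\begin{itemize}
\item At Level $0$: a \emph{port}, a \emph{store}, a \emph{spare} and
a \emph{pad}.
\item At higher Levels: a \emph{port}, three \emph{detail} registers
and three \emph{copy} registers. The first copy register is called the
\emph{buffer}.
\end{itemize}
A station contains at most $11$ registers, so we can take them all
disjoint.

Let $F_B$ be the set of sensors in the offices of $B$ and of its
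children. Then $F_B\subseteq B$ and $|F_B|\le440$. A \emph{step at
$B$} is an orthogonal map of the values on $F_B$ that fixes $\one$.
The inverse of a step is a step.

Let $D$ be the space of vectors that are constant on each station, and
let $D_0=D\cap\one^\perp$. For $x\in D_0$, let $m_i$ be the sum of $x$
over station $i$. Thus $\sum_i m_i=0$ and $\|x\|^2=\sum_i m_i^2/k_i$.
For a block $B$ of Level $j$, put $p_B=2^{-j}\sum_{i\in B}m_i$. If
$p_1,\dots,p_4$ are these numbers for the children of $B$, then
$p_B=\frac12(p_1+p_2+p_3+p_4)$. Define
\[
z_B=\tfrac12\big(-p_1-p_2+p_3+p_4,\ \ -p_1+p_2-p_3+p_4,\ \
p_1-p_2-p_3+p_4\big),
\]
and let $b_B$ be the first coordinate of $z_B$. Then
\begin{equation}\label{e:haar}
p_B^2+\|z_B\|^2=p_1^2+p_2^2+p_3^2+p_4^2,
\end{equation}
\begin{equation}\label{e:mass}
p_B=p_1+p_2+b_B,\qquad p_B+b_B=p_3+p_4 .
\end{equation}
The root block has $p_B=0$.

Let $\theta=\pi/40$, $\eta=\sin\theta$ and
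$\gamma_i=\eta^{-1}\sqrt{2/k_i}$. Since $k_i\le88$, we have
$\gamma_i^2>3$. For $x\in D_0$, let $Sx\in\R^n$ be the configuration
in which store $i$ holds the neutral number $\gamma_im_i$, for each
$i$, and all other sensors hold $0$. Then
\begin{equation}\label{e:norm}
\|Sx\|^2=\tfrac12\sum_i\gamma_i^2m_i^2=\|x\|^2/\eta^2 .
\end{equation}

\subsection{The Protocol}

We specify the steps of $Encode$ and $Charge$ by their effect when the
initial configuration is $Sx$, for $x\in D_0$. Each transition below
is linear in $x$ and preserves the norm and the sum of the registers
involved. By Lemma~\ref{l:step}, it is carried out by an orthogonal
matrix on those registers that fixes $\one$ and does not depend on
$x$. In an actual run, these fixed matrices are applied to whatever
values the sensors hold. Numbers are neutral unless stated otherwise.

\medskip\noindent $Encode$ \{
\begin{enumerate}
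\item At each station, replace $\gamma_im_i$ in the store by $m_i$ in
each of the store, port and spare, and $\sqrt{\gamma_i^2-3}\,m_i$ in
the pad.
\item At each higher block $B$, children before parents, empty the
children's ports of $p_1,\dots,p_4$. Put $p_B$ in the port of $B$ and
$z_B$ in its copy registers. At the end all ports are empty, because
the root has $p_B=0$.
\item At each station, move the spare to the port. Repeat item 2 with
the detail registers in place of the copy registers.
\end{enumerate}
\}

\medskip
The routine $Serve(B)$ is called when the port of $B$ holds $p_B$
charged and all ports below $B$ are empty. It returns with $p_B$
neutral in that port and the ports below empty again.

\medskip\noindent $Serve(B)$ \{
\begin{enumerate}
\item If $B$ is station $i$, its port and store both hold $m_i$. Make
the port neutral and the store charged, and return.
\item Otherwise, in a single step, empty the port and the detail
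registers of $B$, and put $p_1,\dots,p_4$ in the children's ports,
with the following charges.
\begin{enumerate}
\item On the first, third, fifth, \dots\ call to $B$, the numbers
$p_1,p_2$ are charged, and the buffer $b_B$ turns from neutral to
charged.
\item On the other calls, $p_3,p_4$ are charged, and the buffer turns
from charged to neutral.
\end{enumerate}
\item Call $Serve$ on the two children just charged.
\item Empty the children's ports, which are now all neutral. Restore
$p_B$ to the port of $B$ and $z_B$ to its detail registers.
\end{enumerate}
\}

\medskip\noindent $Charge$ \{ Call $Serve$ on the root $2^h$ times. \}

\medskip\noindent The root's port holds $0$, which is both neutral and
charged, so these calls are legitimate.

For the next routine, let $g$ be the configuration with the neutral
number $1/\gamma_i$ in store $i$, for each $i$, and zeros elsewhere.
Let $Gather$ be a sequence of steps that moves $g$ into the root's
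port. Each station moves its store to its port. Then each higher block
empties its children's ports and puts the Euclidean norm of their four
numbers, neutral, in its own port.

\medskip\noindent $Reflect$ \{
\begin{enumerate}
\item Run $Gather$, swap the two sensors of the root's port, and run
the inverse of $Gather$.
\item Swap the two sensors of every store.
\end{enumerate}
\}

\medskip\noindent $Average$ \{
\begin{enumerate}
\item Replace the values in each station by their mean.
\item Repeat ten times:
\begin{enumerate}
\item In each station, replace every value by twice the station's mean
minus that value.
\item Run the inverse of $Charge$, the inverse of $Encode$, $Reflect$,
$Encode$ and $Charge$, in this order.
\end{enumerate}
\item Replace the values in each station by their mean.
\end{enumerate}
\}

\section{Analyzing the number of Transmissions}\label{s:count}

During $Charge$, each child of a block is served in half of the calls
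to that block. A block of Level $j$ is therefore served exactly $2^j$
times. The other routines take $O(1)$ steps per block. So $Average$
takes $O(2^j)$ steps at each block of Level $j$, together with two
averagings of each station.

Take a spanning tree $T$ attaining $\tau(G)$. List the sensors in
depth-first preorder, and shift the list cyclically by a uniformly
random amount. Let $T_B$ be the smallest subtree of $T$ containing
$F_B$, and let $\ell_B$ be its number of edges. By Lemma~\ref{l:sim},
a step at $B$ takes $O(\ell_B)$ stable updates, and so does the
averaging of a station $B$.

Fix an edge $e$ of $T$ and a Level $j$. The smaller component $I_e$ of
$T-e$ is a cyclic interval of the list, and $e\in T_B$ only if $F_B$
meets both $I_e$ and its complement. The blocks of Level $j$ are
disjoint intervals, so at most two of them do this. Moreover, their
sets $F_B$ occupy at most $440N/4^j$ positions of the list, and each
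position falls in $I_e$ with probability $s_e/n$. Hence the expected
number of blocks of Level $j$ with $e\in T_B$ is
$O(\min\{1,s_e/4^j\})$. The expected number of updates is at most a
constant times
\begin{equation}\label{e:total}
\sum_{e\in T}\sum_{j\ge0}2^j\min\{1,s_e/4^j\}
=O\Big(\sum_{e\in T}\sqrt{s_e}\Big)=O(\tau(G)).
\end{equation}
We fix a shift that does at least as well as the expectation.

\medskip\noindent{\bf Proof of Theorem~\ref{t:main}:}
The first inequality is Lemma~\ref{l:lower} with $M=1$ and
$\epsilon=0$. The second is (\ref{e:total}), since $Average$ averages
exactly (Section~\ref{s:correct}). The third is Lemma~\ref{l:compare}.
On a tree, $K(w)=\frac1n\sum_e s_e(n-s_e)/w_e$. The Cauchy--Schwarz
inequality then gives
$\sigma(G)=\sum_e\sqrt{s_e(n-s_e)/n}\ge\tau(G)/\sqrt2$.
\hfill$\Box$

\medskip\noindent{\bf Proof of Corollary~\ref{c:rgg}:}
Let $L$ be the power of two with $4/r\le L<8/r$, and cut the unit
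square into $L^2$ equal cells. Sensors in the same cell, or in cells
sharing a side, are adjacent. If $c_0$ is large, the Chernoff bound
shows that w.h.p.\ every cell contains between $1$ and $2n/L^2$
sensors. Choose a leader in each dyadic square of cells. Route every
sensor to the leader of its cell, and from there through the leaders
of the larger dyadic squares containing it.

We apply Lemma~\ref{l:route}. The first hops contribute at most $n$.
There are $L^2/4^i$ dyadic squares with a side of $2^i$ cells. Each
sends at most $2\cdot4^in/L^2$ routes along a common path of $O(2^i)$
hops. Each of the $\log_2L$ scales thus contributes $O(L\sqrt n)$, and
$\tau=O(n+L\sqrt n\log L)$. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary~\ref{c:grid}:}
For the complete graph, use a star. The path is a tree. On the
$d$-dimensional grid, routing through dyadic cubes as above gives
$\tau=O\big(n\sum_{i\le\log_2n}2^{i(1-d/2)}\big)$, which yields the
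upper bounds.

For the lower bound when $d=2$, use the notation of
Lemma~\ref{l:compare}. For $j\ge2$, at most $4\cdot16^{j-2}n_j<n/4$
vertices are at distance less than $4^{j-2}$ from $X_j$. So
$\rho_j\ge\frac34\,4^{j-2}$ and $\Lambda=\Omega(n\log n)$. That lemma
now gives $\sigma=\Omega(n\sqrt{\log n})$. \hfill$\Box$

\section{Notes on Correctness}\label{s:correct}

We first check that the steps exist. The transitions between a block
and its children in $Encode$ and $Serve$ preserve the norm by
(\ref{e:haar}), and all other transitions do so by inspection. The sum
over a set of registers is the total of its charged numbers. Only
items 1 and 2 of $Serve$ change a charged register. Item 1 passes the
charge $m_i$ from one register to another. Items 2(a) and 2(b)
preserve the sum by the two identities in (\ref{e:mass}).

Let $U$ be the orthogonal matrix of $Encode$ followed by $Charge$.
Every block above Level $0$ is served an even number of times, so its
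buffer ends neutral. Every station is served once, so its store ends
charged. The sum of $USx$ over station $i$ is therefore $m_i$. That
is,
\begin{equation}\label{e:key}
P_D\,USx=x\qquad(x\in D_0).
\end{equation}

Let $X$ be the space of all configurations with neutral numbers in the
stores and zeros elsewhere. Then $S(D_0)$ is the orthogonal complement
of $g$ in $X$. Swapping the two sensors of a register is the
reflection along its neutral direction. Hence the matrix of $Reflect$
is
\[
(I-2P_X)(I-2P_{\R g})=I-2P_{S(D_0)}.
\]
With $Y=US(D_0)$, one pass through the loop of $Average$ is therefore
\[
\Gamma=(I-2P_Y)(2P_D-I).
\]

By (\ref{e:norm}), the map $x\mapsto y(x)=\eta\,USx$ is an isometry
from $D_0$ onto $Y$. Fix a unit vector $x\in D_0$ and put $y=y(x)$. By
(\ref{e:key}),
\[
y=\sin\theta\;x+\cos\theta\;x'
\]
for some unit vector $x'\perp D$. For every $\tilde x\in D_0$,
(\ref{e:key}) also gives
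\[
\langle x,y(\tilde x)\rangle=\eta\langle x,\tilde x\rangle
=\langle\eta y,y(\tilde x)\rangle .
\]
So $P_Yx=\sin\theta\;y$. Since $P_Yy=y$, it follows that
$P_Yx'=\cos\theta\;y$. Consequently
\[
\Gamma x=\cos2\theta\;x-\sin2\theta\;x',\qquad
\Gamma x'=\sin2\theta\;x+\cos2\theta\;x'.
\]
As $20\theta=\pi/2$, we get $\Gamma^{10}x=-x'$, which is orthogonal to
$D$. The matrix of $Average$ is $P_D\Gamma^{10}P_D$. It annihilates
$D_0$ and $D^\perp$, and it fixes $\one$. Hence it equals
$\frac1n\one\one^T$, as required.

Stability also controls rounding. If each of the $t$ updates is
followed by a perturbation of norm at most $\delta$, the output is
within $t\delta$ of the exact answer, since no later update enlarges a
perturbation.

\section{Concluding Remarks}

When a schedule is available, the speed of affine gossip on Geometric
Random Graphs does not depend on instability. Updates of three
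neighboring sensors, with coefficients in $[-\frac13,1]$, give the
exact average in $O(n\sqrt{\log n})$ transmissions while the variance
never rises. On thin networks instability is unavoidable. By
Lemma~\ref{l:lower}, a schedule that averages on the path with $O(n)$
updates must at some time amplify some input by a factor
$\Omega(\sqrt n)$.

\section{Future Directions}

We have not closed the gap of $\sqrt{\log n}$ in Theorem~\ref{t:main}.
It remains both on the square grid and on $G(n,r)$ at the connectivity
radius. Closing it requires deciding whether the transfers belonging
to many scales can share the same transmissions. It is also open
whether a stable schedule of nearly linear length can be generated by
sensors that know only their own positions.

\appendix
\section{Appendix}

\begin{lemma}\label{l:step}
Let $f,f'$ be linear maps from a vector space to $\R^k$. Suppose that
$f(x)$ and $f'(x)$ have the same norm and the same sum for every $x$.
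Then some orthogonal matrix $A$ satisfies $A\one=\one$ and $Af=f'$.
\end{lemma}
\begin{proof}
We have $\|f(x)+t\one\|=\|f'(x)+t\one\|$ for all $x$ and $t$. So
$f(x)+t\one\mapsto f'(x)+t\one$ is a well-defined isometry between two
subspaces of $\R^k$. Extend it to $\R^k$.
\end{proof}

\begin{lemma}\label{l:sim}
Let $F$ be a set of $k\ge2$ sensors in a connected subgraph with
$\ell$ edges. Every orthogonal map of $\R^F$ fixing $\one$ is a
product of $O(k^2\ell)$ stable updates. So is the map that replaces
the values on $F$ by their mean.
\end{lemma}
\begin{proof}
First allow updates on any three sensors of $F$. Consider a unit
vector with sum zero and at least three nonzero entries. Choose
nonzero entries $a,b,c$ with $ab<0$. Then
\[
(a+b+c)^2\le2\big((a+b)^2+c^2\big)\le2(a^2+b^2+c^2),
\]
so some real triple $(0,b',c')$ has the same sum and norm as
$(a,b,c)$. By Lemma~\ref{l:step}, one orthogonal update reduces the
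support. Repeating this and finishing with swaps, we reach
$(1,-1,0,\dots,0)/\sqrt2$. Thus any two unit vectors with sum zero are
related by $O(k)$ orthogonal updates.

Let $A$ be orthogonal with $A\one=\one$, and let
$v=(0,\dots,0,1)-\frac1k\one$. Choose a product $Q$ of $O(k)$
orthogonal updates with $QAv=v$. Then $QA$ fixes $\one$ and the last
coordinate vector. Induction on $k$ writes $A$ as a product of
$O(k^2)$ updates.

The mean is the product of the maps $I-vv^T$, as $v$ runs over an
orthonormal basis of $\one^\perp$. Each of these is a pairwise average
conjugated by $O(k)$ orthogonal updates.

Finally, any two values in the subgraph can be exchanged by at most
$2\ell$ swaps of neighbors. So we can bring the two or three values of
an update to a connected set, apply the update, and return them, with
$O(\ell)$ stable updates.
\end{proof}

\begin{lemma}\label{l:route}
Join every vertex of $G$ to a common root by a walk, and let $f_e$ be
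the total number of traversals of $e$. Then
$\tau(G)\le\sum_e\sqrt{f_e}$. In particular, if the walks are made up
of paths $\pi$, and $\pi$ is used $f_\pi$ times, then
$\tau(G)\le\sum_\pi\mathrm{length}(\pi)\sqrt{f_\pi}$.
\end{lemma}
\begin{proof}
Consider the polyhedron of nonnegative flows on directed edges in
which every vertex sends one unit to the root. Its extreme points are
the flows along spanning trees. Each of its points is a convex
combination of these plus a nonnegative circulation. The function
$\sum_{\{u,v\}}\sqrt{f_{uv}+f_{vu}}$ is concave and nondecreasing, so
it is minimized at a tree, where $e$ carries at least $s_e$. The last
assertion follows because the square root is subadditive.
\end{proof}

The next two lemmas use standard facts about electrical networks
\cite[Chapter 2]{LP}. Thomson's principle says that $R_w(u,v)$ is the
minimum of $\sum_ef_e^2/w_e$ over unit flows $f$ from $u$ to $v$. The
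Nash-Williams inequality says that $R_w(u,v)\ge\sum_t1/W_t$ whenever
$W_1,W_2,\dots$ are the total conductances of disjoint edge sets that
each separate $u$ from $v$.

\begin{lemma}\label{l:lower}
Consider a possibly random schedule of updates, not necessarily
stable, in which the product of every initial segment has norm at most
$M$. Suppose that for each input $x$ with sum zero, the expected norm
of the output is at most $\epsilon\|x\|$, where $\epsilon<1$. Then the
expected length $t$ of the schedule satisfies
\[
t\ \ge\ \frac{(1-\epsilon)\,\sigma(G)}{4M}.
\]
\end{lemma}
\begin{proof}
We may assume that $t$ is finite. The sensors of an update lie on a
path with at most two edges. The update preserves the sum, so it
amounts to a flow along this path. The flow on each edge is, up to
sign, the change in value at an end of the path. It is linear in the
input $x$ and at most $2M\|x\|$ in absolute value.

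Orient the edges. Let $t_e$ be the expected number of updates whose
path contains $e$, so that $\sum_et_e\le2t$. Let $\Phi_e(x)$ be the
expected total flow along $e$. Then $|\Phi_e(x)|\le2Mt_e\|x\|$. The
vector of net outflows of $\Phi(x)$ is $x-\bar Ax$, where $\bar A$ is
the expected product of the schedule.

The matrix $\bar A$ maps $\one^\perp$ to itself with norm at most
$\epsilon$. So there are vectors $\psi_e\perp\one$ with
\[
\langle\psi_e,x\rangle=\Phi_e\big((I-\bar A)^{-1}x\big)\quad
(x\perp\one),\qquad \|\psi_e\|\le\frac{2Mt_e}{1-\epsilon}.
\]
Taking for $x$ the difference of two coordinate vectors, we see that
$e\mapsto\psi_e(u)-\psi_e(v)$ is a unit flow from $u$ to $v$. Also
$\sum_{u<v}(\psi_e(u)-\psi_e(v))^2=n\|\psi_e\|^2$. Put
$w_e=t_e/\sum_{e'}t_{e'}$. Thomson's principle gives
\[
\sigma(G)^2\le K(w)\le\sum_{e:\,t_e>0}\frac{\|\psi_e\|^2}{w_e}
\le\Big(\frac{2M}{1-\epsilon}\sum_et_e\Big)^2
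\le\Big(\frac{4Mt}{1-\epsilon}\Big)^2 .
\]
\end{proof}

\begin{lemma}\label{l:compare}
Let $16^{q-1}<n\le16^q$ and $n_j=16^{q-j}$. Let $u,v_1,v_2,\dots$ be
independent uniform vertices, and let $X_j=\{v_1,\dots,v_{n_j}\}$ for
$1\le j\le q$. Write $d$ for distance in $G$, and put
\[
\rho_j=\E\,d(u,X_j),\qquad \Lambda=n\sum_{j=1}^q4^{-j}\rho_j .
\]
Then $\tau(G)\le72\Lambda$ and
$\Lambda\le\frac{16}3\sqrt q\,\sigma(G)$.
\end{lemma}
\begin{proof}
Let $X_0$ be the set of all vertices. For $j<q$, join each $c\in X_j$
to a nearest point of $X_{j+1}$ by a shortest path. Following these
paths takes a vertex $v$ through points
$v=c_0(v),c_1(v),\dots,c_q(v)=v_1$. The triangle inequality gives
\[
d(c_j,c_{j+1})\le d(v,c_j)+d(v,X_{j+1}),\qquad
d(v,c_{j+1})\le2d(v,c_j)+d(v,X_{j+1}).
\]
By induction,
$d(c_j,c_{j+1})\le\sum_{i=1}^{j+1}2^{j+1-i}d(v,X_i)$. Apply
Lemma~\ref{l:route}, and use $\sqrt f\le4^{-j}f+4^j$ for the paths
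from $X_j$ to $X_{j+1}$. This gives
\[
\tau(G)\le\sum_{j=0}^{q-1}4^{-j}\sum_vd(c_j(v),c_{j+1}(v))
+\sum_{j=0}^{q-1}4^j\sum_{c\in X_j}d(c,X_{j+1}).
\]
The first term has expectation at most
$n\sum_i\rho_i2^{1-i}\sum_{j\ge i-1}2^{-j}=8\Lambda$. For the second,
each sample defining $X_j$ is either one of those defining $X_{j+1}$
or independent of them. Since $n\le n_0$ and $n_j\le16^{1-j}n$, its
expectation is at most $\sum_j4^jn_j\rho_{j+1}\le64\Lambda$. This
proves the first inequality.

For the second, let $w$ attain $\sigma(G)$. Put
$a_j=\lceil d(u,X_j)/2\rceil$, so that
$0=a_0\le a_1\le\dots\le a_q\le d(u,v_1)$. Let $W_t$ be the total
conductance of the edges joining distance $t-1$ from $u$ to distance
$t$. By the Nash-Williams inequality,
\begin{equation}\label{e:nw}
\E\sum_{t=1}^{a_q}\frac1{W_t}\le\E\,R_w(u,v_1)=\frac{2\sigma(G)^2}{n}.
\end{equation}
An edge counted in $W_1+\dots+W_{a_j}$ has an endpoint at distance
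less than $d(u,X_j)/2$ from $u$. That endpoint is strictly closer to
$u$ than to any of $v_1,\dots,v_{n_j}$. For a fixed vertex, this event
has probability at most $1/(n_j+1)$ by symmetry. As $\sum_ew_e=1$,
\begin{equation}\label{e:vol}
\E\sum_{t=1}^{a_j}W_t\le\frac2{n_j}\le\frac{2\cdot16^j}{n}.
\end{equation}
For $a_{j-1}<t\le a_j$, write
$4^{-j}=W_t^{-1/2}\cdot4^{-j}W_t^{1/2}$. The Cauchy--Schwarz
inequality, with (\ref{e:nw}) and (\ref{e:vol}), gives
\[
\E\sum_{j=1}^q4^{-j}(a_j-a_{j-1})
\le\Big(\frac{2\sigma(G)^2}{n}\Big)^{1/2}\Big(\frac{2q}{n}\Big)^{1/2}
=\frac{2\sqrt q\,\sigma(G)}{n}.
\]
It remains to note that $\rho_j\le2\E a_j$ and
$\sum_j4^{-j}a_j\le\frac43\sum_j4^{-j}(a_j-a_{j-1})$.
\end{proof}

We end with the two barriers for convex updates. Both arguments are
standard; see \cite{MSW} for the use of entropy.

\begin{lemma}\label{l:convex}
A schedule of convex updates that averages exactly has length at least
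$n\log n/(3\log3)$ on every graph. On $G(n,r)$, w.h.p.\ every such
schedule has length $\Omega(n/r)$.
\end{lemma}
\begin{proof}
The product $A$ of an initial segment is doubly stochastic. Its
entropy $-\sum_{u,v}A_{uv}\log A_{uv}$ must rise from $0$ to
$n\log n$. An update changes at most three rows. If their entries in
column $v$ total $\mu_v$, that column gains at most $\mu_v\log3$ in
entropy. Since $\sum_v\mu_v\le3$, the first bound follows.

For the second, let $\xi_v$ be the horizontal coordinate of $v$, and
start with $x_v=1$ in the left half of the square and $x_v=0$
elsewhere. All values stay in $[0,1]$ and the sum is preserved, so an
update changes $\sum_v\xi_vx_v$ by at most $2r$. W.h.p.\ this quantity
must move from $(\frac18+o(1))n$ to $(\frac14+o(1))n$.
\end{proof}

\end{document}
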